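\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\MLall}{\mathrm{ML,all}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\tru}{\mathrm{true}}
\newcommand{\off}{\mathrm{off}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}

\title{Gaussian Process Bandit Optimization with Predictions:\\
A Short Regret Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

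\begin{document}
\maketitle

\begin{abstract}
Cheap predictions can guide the search for the maximum of an expensive
function. Chen and Tong proposed PA-GP-UCB for this purpose and stated a regret
bound whose constant reflects the correlation of the predictions and the
coverage of the offline data. We give a one-page proof of that bound after one
change to the algorithm: its upper confidence bound is read from the joint
posterior that it already maintains. Some change is necessary. We prove that
the theorem is false for the original index, even with arbitrarily accurate
offline data. For the corrected index the bound holds with the original
exploration schedule, a weaker hypothesis and a better constant. The proof
rests on the observation that the offline data cap every later posterior
variance.
\end{abstract}

\section{Introduction}

When each evaluation of an objective needs an experiment or a human judgment,
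it is natural to consult a predictive model first. The GP-UCB algorithm
\citep{srinivas} has a regret guarantee under a Gaussian process (GP) prior,
but it makes no use of predictions. \citet{chentong} add them through a
two-output GP and a control-variates estimator. Their main result, Theorem~4.1,
bounds the regret of the resulting algorithm, PA-GP-UCB, by an expression of
GP-UCB type with an extra factor $\sqrt{1-(1-R)\rho^2}$. Here $\rho$ is the
correlation between prediction and truth, and $R$ measures the uncertainty left
by the offline data.

Their proof splits the estimation error in two, follows a posterior correlation
through time, introduces an auxiliary observation process, and combines two
information-gain bounds. It also treats a posterior that omits the offline data
as a true conditional law, although those data determine the queries. This step
fails, and so does the theorem. We therefore do not prove the statement
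verbatim. We prove its full conclusion for a corrected index, and we prove that
the original index does not satisfy it.

\begin{itemize}
\item \textbf{A short proof.} Theorem~\ref{thm:main} gives the bound of Chen and
Tong for the corrected index. The proof has two short lemmas and uses only
Gaussian conditioning and the Gaussian tail bound. It needs their coverage
condition in the first round only.
\item \textbf{A counterexample.} Theorem~\ref{thm:false} shows that the original
index violates the bound, for every $R\in(0,1]$. Its only role is to justify the
correction, and the proof of Theorem~\ref{thm:main} does not use it.
\end{itemize}
Appendix~\ref{app:related} reviews earlier work and credits the ideas we borrow.

\section{Problem Statement and Preliminaries}

We work in the setting of \citet{chentong}. The domain $\X\subseteq[0,r]^d$ is
compact and convex. The reward is $f$ and its prediction is $g\equiv f^{\ML}$.
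Their oracles add independent centered Gaussian noise with variances $\eta^2>0$
and $\eta_{\ML}^2>0$. The offline data $\D^{\off}$ are observations of $g$ at
points fixed in advance. In online round $t$ the algorithm chooses $x_t$ and
observes both oracles there. The first $t$ rounds produce the data $\D_t$.

\paragraph{Objective}
The regret is $R_T=\sum_{t\le T}r_t$, where $r_t=\max_\X f-f(x_t)$. It is
compared with the information gain
\[
\gamma_T=\max_{z_1,\dots,z_T\in\X}\tfrac12\log\det\bigl(I+\eta^{-2}[K(z_i,z_j)]_{i,j\le T}\bigr).
\]

\paragraph{Gaussian Process Model}
The pair $(f,g)$ is a centered GP with covariance $K(x,x')B$, where
$B=\left[\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right]$,
$|\rho|<1$ and $0<K(x,x)\le1$.

\begin{assumption}\label{ass}
There are $a,b>0$ such that
$\PP[\sup_{\X}|\partial_j f|>L]\le ae^{-(L/b)^2}$ for all $L>0$ and $j\le d$,
and likewise for $g$.
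\end{assumption}

\paragraph{Notations}
Two models are used in round $t$. Both are computed by the GP regression
formulas, as in Algorithm~1 and Appendix~C of \citet{chentong}.
\begin{itemize}
\item The \emph{online model} is fitted to $\D_{t-1}$. For $f(x)$ and $g(x)$ it
gives means $\mu_t^{\tru},\mu_t^{\ML}$, standard deviations
$\sigma_t^{\tru},\sigma_t^{\ML}$ and correlation $\rho_t$.
\item The \emph{global model} is fitted to $\D^{\off}\cup\D_{t-1}$. It gives the
mean and standard deviation $m_t,s_t$ for $f(x)$, and
$\mu_t^{\MLall},\sigma_t^{\MLall}$ for $g(x)$.
\end{itemize}
Let $\F_t$ be the $\sigma$-field generated by $\D^{\off}\cup\D_{t-1}$. Each
query $x_t$ is $\F_t$-measurable, so successive Gaussian conditioning shows that
the global model is the conditional law of $(f,g)$ given $\F_t$. Adding
observations never increases a GP variance. This holds for every fixed query
sequence, and hence along every run.

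\section{The PA-GP-UCB Algorithm and Its Correction}

\paragraph{Offline Stage Design}
The prediction oracle is queried $N$ times at each center of a uniform grid.
Coverage is measured by a number $R\in(0,1]$ in the \emph{ratio condition}
\begin{equation}\label{eq:ratio}
\bigl(\sigma_t^{\MLall}(x)/\sigma_t^{\ML}(x)\bigr)^2\le R\qquad\text{for all }x\in\X,
\end{equation}
which Chen and Tong assume in every round.

\paragraph{Online Stage Design}
Fix $\delta\in(0,1)$ and put
\begin{equation}\label{eq:beta}
\beta_t=2\log\frac{2\pi^2t^2}{3\delta}+4d\log\Bigl(dtbr\sqrt{\log(4da/\delta)}\Bigr).
\end{equation}
We take the parameters to be such that $\beta_1\ge0$, since otherwise the
algorithm is undefined. The query $x_t$ maximizes an index over $\X$, with ties
broken by a fixed measurable rule. With
$c_t=\rho_t\sigma_t^{\tru}/\sigma_t^{\ML}$, the \emph{original index} is
$\varphi_t=\mu_t^{\PA}+\sqrt{\beta_t}\,\sigma_t^{\PA}$, where
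\begin{equation}\label{eq:original}
\mu_t^{\PA}=\mu_t^{\tru}+c_t\bigl(\mu_t^{\MLall}-\mu_t^{\ML}\bigr),\qquad
(\sigma_t^{\PA})^2=(1-\rho_t^2)(\sigma_t^{\tru})^2+c_t^2(\sigma_t^{\MLall})^2.
\end{equation}
The \emph{corrected index} is
\begin{equation}\label{eq:corrected}
m_t+\sqrt{\beta_t}\,s_t .
\end{equation}
It needs no extra data or model. It also remains a control-variates rule, whose
control is now the whole vector $y^{\off}$ of offline observations. Indeed, if
$\E_t$ and $\Cov_t$ denote moments in the online model, then
\[
m_t(x)=\mu_t^{\tru}(x)+\Cov_t(f(x),y^{\off})\Cov_t(y^{\off})^{-1}\bigl(y^{\off}-\E_ty^{\off}\bigr).
\]

The two indices agree under the independence on which the original analysis
relies. In the online model the residual $f(x)-c_t(x)g(x)$ is uncorrelated with
$g(x)$. If it is also uncorrelated with $y^{\off}$, then conditioning on
$y^{\off}$ updates only the term $c_t(x)g(x)$, and so $m_t(x)=\mu_t^{\PA}(x)$
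and $s_t(x)=\sigma_t^{\PA}(x)$. This happens when $t=1$ or $\rho=0$, but not in
general.

\section{Theoretical Guarantees}

Write
\[
\kappa=1-(1-R)\rho^2,\qquad
C_0=\frac{8}{\log(1+\kappa/\eta^2)},\qquad
C_1=\frac{8}{\log\bigl(1+(1-\rho^2)/(\eta^2+\rho^2\eta_{\ML}^2)\bigr)}.
\]
Since $\kappa\ge1-\rho^2$, we have $C_0\le C_1$, and the inequality is strict
when $\rho\ne0$. Theorem~4.1 of \citet{chentong} asserts that, under
Assumption~\ref{ass} and \eqref{eq:ratio}, with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
R_T\le\sqrt{C_1\,\beta_T\,T\,\kappa\,\gamma_T}+\frac{\pi^2}{6}\qquad\text{for all }T\ge1.
\end{equation}

\begin{theorem}[Cumulative Regret Bound]\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that \eqref{eq:ratio} holds at
$t=1$. Run the corrected index \eqref{eq:corrected} with the schedule
\eqref{eq:beta}. Then with probability at least $1-\delta/2$,
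\[
R_T\le\sqrt{C_0\,\beta_T\,T\,\kappa\,\gamma_T}+\frac{\pi^2}{6}\qquad\text{for all }T\ge1.
\]
In particular, \eqref{eq:claim} holds with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In the corresponding bound for Vanilla
GP-UCB, the constant $C_0\kappa$ is replaced by $C_2=8/\log(1+\eta^{-2})$. The
function $u/\log(1+u/\eta^2)$ is strictly increasing, so the two bounds compare
without any threshold on $R$.

\begin{corollary}[Strictly Smaller Constant]
If $\rho\ne0$ and $R<1$, then $C_0\kappa<C_2$.
\end{corollary}

The next result shows that the original index cannot be kept.

\begin{theorem}[Failure of the Original Index]\label{thm:false}
Let $n$ be a sufficiently large integer, $T=n^2$ and
$\delta=\exp(-\frac12\log^2n)$. Take $\X=[0,1]$, $\rho=3/5$ and
$\eta=\eta_{\ML}=1/40$. There is a kernel with $0<K(x,x)\le1$, satisfying
Assumption~\ref{ass} with $a=2$ and $b=n^2$, such that the following hold for
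every $R\in(0,1]$, every sufficiently fine offline grid and all sufficiently
large $N$.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:ratio} holds for all $t\le T$ and all query
sequences.
\item[(ii)] The right side of \eqref{eq:claim} is $O((n\log n)^{3/2})$, with an
absolute constant.
\item[(iii)] Under the original index,
$\PP[R_T\ge\frac1{20}n^2\log n]\ge\sqrt\delta$.
\end{enumerate}
Thus \eqref{eq:claim} fails with probability greater than $\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:false}. When $R=1$, condition \eqref{eq:ratio}
holds in all rounds, so the claim also fails if that condition is required
beyond the horizon.

The error in \citet{chentong} lies in their Lemmas~B.1 and~B.2, and it has two
parts. First, the residual is uncorrelated with $g$ at the point $x$, but it may
be correlated with $g$ at the offline points. Second, the query locations carry
information about $\D^{\off}$, so the online model need not be the conditional
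law given $\D_{t-1}$. Our example exploits the second part, which more offline
data do not remove.

\section{Conclusions}

Once the index is taken from the global posterior, the gain from predictions
follows from the single inequality $s_t^2\le\kappa$, which is in force before
the first online query. The original index does not have the same guarantee.
Our counterexample is asymptotic and uses a specially built kernel, so it does
not contradict the experiments of Chen and Tong. We leave open whether their
index satisfies \eqref{eq:claim} for particular kernels, such as the squared
exponential.

\appendix

\section{Related Work}\label{app:related}

The closest work is \citet{chentong}. The model, the ratio condition, the target
bound and the use of the independent residual $f-\rho g$ all come from that
paper. Its estimator follows prediction-powered inference \citep{ppi} and the
finite-armed algorithm of \citet{ji}. We know of no other proof of the bound and
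of no earlier counterexample. \citet{huang} also use control variates in GP
bandits, but they exploit correlated observation noise and prove a different
guarantee.

The time-varying grid, the determinant identity and the concavity step in
Appendix~\ref{app:main} are due to \citet{srinivas}, and we prove the forms that
we need. Constants of the shape $\kappa/\log(1+\kappa/\eta^2)$, with $\kappa$ a
bound on a prior variance, appear in earlier regret bounds \citep{hong,lin}. Our
simplification is to notice that the ratio condition at $t=1$ supplies such a
bound, and that the resulting constant already implies \eqref{eq:claim}.

Choosing queries from a joint posterior is standard in multi-task Bayesian
optimization \citep{swersky}, and we claim no novelty for the index
\eqref{eq:corrected}. Bias from adaptive data collection is also well known
\citep{nie}. In Appendix~\ref{app:false} many small biases of this kind add up
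in one shared feature.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Bounding the Posterior Variance}

\begin{lemma}\label{lem:var}
Along every run, $4\sum_{t\le T}s_t(x_t)^2\le C_0\kappa\gamma_T$ for all $T\ge1$.
\end{lemma}

\begin{proof}
The process $f-\rho g$ has kernel $(1-\rho^2)K$ and is independent of
$(g,\D^{\off})$. Since $\sigma_1^{\ML}(x)^2=K(x,x)\le1$, condition
\eqref{eq:ratio} at $t=1$ gives
\[
s_t(x)^2\le s_1(x)^2=\rho^2\sigma_1^{\MLall}(x)^2+(1-\rho^2)K(x,x)\le\rho^2R+1-\rho^2=\kappa .
\]
Also $s_t(x_t)^2\le\tilde\sigma_t^2$, where $\tilde\sigma_t^2$ is the GP variance
of $f(x_t)$ computed from the first $t-1$ observations of $f$ alone. By
concavity, $4u\le\frac12C_0\kappa\log(1+u/\eta^2)$ on $[0,\kappa]$, because
equality holds at both endpoints. Therefore
\[
4\sum_{t\le T}s_t(x_t)^2\le\tfrac12C_0\kappa\log\prod_{t\le T}\bigl(1+\tilde\sigma_t^2/\eta^2\bigr).
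\]
The factors are the successive Schur complements of
$I+\eta^{-2}[K(x_i,x_j)]_{i,j\le T}$. Their product is its determinant, which is
at most $e^{2\gamma_T}$.
\end{proof}

\subsection{Bounding the Instantaneous Regret}

Put $L=b\sqrt{\log(4da/\delta)}$, $Q=drL$ and $k_t=\lfloor Q^2t^2\rfloor$.

\begin{lemma}\label{lem:inst}
With probability at least $1-\delta/2$, for all $t\ge1$,
\[
r_t\le2\sqrt{\beta_t}\,s_t(x_t)+\frac{Q}{\max\{1,2k_t\}}.
\]
\end{lemma}

\begin{proof}
Fix $z\in\X$. Given $\F_t$, the difference $f(z)-f(x_t)$ is Gaussian. Its mean
is at most $\sqrt{\beta_t}\,(s_t(x_t)-s_t(z))$ by the choice of $x_t$, and its
standard deviation is at most $s_t(x_t)+s_t(z)$. Hence
\begin{equation}\label{eq:tail}
\PP\bigl[f(z)-f(x_t)>2\sqrt{\beta_t}\,s_t(x_t)\bigr]\le e^{-\beta_t/2}
=\frac{3\delta}{2\pi^2t^2}\,(Qt)^{-2d}.
\end{equation}
When $k_t\ge1$, cut $[0,r]^d$ into $k_t^d$ equal cubes and let $\X_t$ consist of
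the Euclidean projections of their centers onto $\X$. Projection onto a convex
set does not increase distances, so each point of $\X$ is within
$r\sqrt d/(2k_t)$ of $\X_t$. As $|\X_t|\le(Qt)^{2d}$, the events in
\eqref{eq:tail}, over all such $t$ and all $z\in\X_t$, have total probability at
most $\delta/4$.

By Assumption~\ref{ass} and convexity, $f$ is $L\sqrt d$-Lipschitz outside a
further event of probability at most $\delta/4$. Suppose that none of these
events occurs. If $k_t\ge1$, some $z\in\X_t$ has $f(z)\ge\max f-Q/(2k_t)$, and
the claim follows. If $k_t=0$, then $r_t\le L\sqrt d\cdot r\sqrt d=Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Sum Lemma~\ref{lem:inst} over $t\le T$. Since $\beta_t\le\beta_T$,
Cauchy--Schwarz and Lemma~\ref{lem:var} bound the sum of the first terms by
$\sqrt{C_0\beta_TT\kappa\gamma_T}$. The second terms form a lower Riemann sum,
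with mesh $Q$, of a nonincreasing function. Their sum is thus at most
\[
\int_0^\infty\frac{du}{\max\{1,2\lfloor u^2\rfloor\}}
=1+\sum_{k\ge1}\frac{\sqrt{k+1}-\sqrt k}{2k}
\le\frac{1+\sqrt2}{2}+\frac14\sum_{k\ge2}k^{-3/2}<1.62<\frac{\pi^2}{6}.\qedhere
\]
\end{proof}

\begin{remark}
Lemma~\ref{lem:var} also holds for the original width $\sigma_t^{\PA}$ if
\eqref{eq:ratio} holds in every round. Indeed,
$(1-\rho_t^2)(\sigma_t^{\tru})^2$ is the least online variance of $f(x)-cg(x)$
over real $c$, and the choice $c=\rho$ bounds it by $1-\rho^2$. Hence
\[
(\sigma_t^{\PA})^2\le R(\sigma_t^{\tru})^2+(1-R)(1-\rho_t^2)(\sigma_t^{\tru})^2\le\kappa,
\]
while $\sigma_t^{\PA}(x_t)\le\sigma_t^{\tru}(x_t)\le\tilde\sigma_t$. So the
shorter variance argument does not depend on the change of index. That change is
needed only for \eqref{eq:tail}.
\end{remark}

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

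The algorithm will face $n$ pairs of points, and in each pair it will choose the
point with the higher prediction. The online model does not know why these
points were chosen, so it attributes their high values to a feature that they
share. It then badly underestimates a good point at which this feature has the
opposite sign.

Put $\ell=\log n$ and $\alpha=n^{-2/3}$. Unless stated otherwise, asymptotic
notation refers to $n\to\infty$ and is uniform in $t\le T$. By \eqref{eq:beta},
$\sqrt{\beta_t}=\ell+O(1)$. We construct an instance with
$\eta=\eta_{\ML}=1/20$ and $0<K(x,x)\le2$. Halving $f$, $g$ and all noise then
gives the stated instance. This halves the regret, preserves
Assumption~\ref{ass}, and leaves the queries, the ratios \eqref{eq:ratio} and
$\gamma_T$ unchanged.

\subsection{Constructing the Instance}

In $\mathbb R^{n+2}$, with orthonormal basis $e_0,\dots,e_{n+1}$, define $2n+2$
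\emph{arms}:
\[
\text{the probes }\pm e_i+\alpha e_0\ \ (1\le i\le n),\qquad
\text{the target }-e_0/2,\qquad\text{the decoy }e_{n+1}/2 .
\]
List the arms in any order, and join consecutive arms $v,v'$ by the polygonal
path $v\to v/n\to v'/n\to v'$. No two arms are parallel, so the path avoids $0$.
Traverse its $O(n)$ edges in equal times, using the profile $3s^2-2s^3$ on each.
This defines a $C^1$ curve $\phi:[0,1]\to\mathbb R^{n+2}$ with $\|\phi'\|=O(n)$.
Each $\phi(x)$ is either $sv$ for an arm $v$ and some $s\in(0,1]$, or is
\emph{short}, meaning that its norm is at most $2/n$.

Let $\Theta_j=(\theta_j,\psi_j)^\top$, $0\le j\le n+1$, be independent
$\mathcal N(0,B)$ vectors, and set
\[
f(x)=\langle\theta,\phi(x)\rangle,\qquad g(x)=\langle\psi,\phi(x)\rangle,\qquad
K(x,x')=\langle\phi(x),\phi(x')\rangle .
\]
We have $\sup|f'|\le O(n)\|\theta\|$ and $\E\exp(\|\theta\|^2/(4n+8))\le2$, and
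likewise for $g$. Markov's inequality gives Assumption~\ref{ass} with $a=2$ and
$b=O(n^{3/2})$, hence with $b=n^2$. The kernel has rank $n+2$, so
$\gamma_T=O(n\log n)$. This proves (ii).

Fix an offline grid fine enough to meet every edge. Its feature vectors span
$\mathbb R^{n+2}$, so $\sigma_t^{\MLall}(x)^2\le C\|\phi(x)\|^2/N$, where $C$
depends only on the instance and the grid. For any queries and $t\le T$, the
online precision matrix of $(\theta,\psi)$ has norm at most
$\Lambda=\|B^{-1}\|+2T/\eta^2$. Hence
$\sigma_t^{\ML}(x)^2\ge\|\phi(x)\|^2/\Lambda$, and (i) holds once
$N\ge C\Lambda/R$.

\subsection{The Limit of Exact Offline Data}

We regard all posterior quantities as functions of the feature vector
$v=\phi(x)$. The online covariance is symmetric in the two outputs, so
$\sigma_t^{\tru}=\sigma_t^{\ML}$ and $c_t=\rho_t\in[-1,1]$. Replacing
$\mu_t^{\MLall}$ by $g$ and $\sigma_t^{\MLall}$ by $0$ in \eqref{eq:original}
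gives the limiting index
\[
\varphi_t^\infty=\mu_t^{\tru}+\rho_t\,(g-\mu_t^{\ML})+\sqrt{\beta_t(1-\rho_t^2)}\;\sigma_t^{\tru}.
\]
Both $\varphi_t$ and $\varphi_t^\infty$ are positively homogeneous in $v$. Say
that an arm \emph{wins} if its index is positive and strictly exceeds both the
indices of the other arms and the supremum over short vectors. By homogeneity, a
winning arm is the one queried.

Almost surely we may relabel the pairs of probes so that
$|\psi_1|>\dots>|\psi_n|>0$. Let $Z_t\in\mathbb R^2$ be the noise in round $t$.
For $1\le i\le n$ and $0\le k\le n$ define
\[
Y_i=\sgn(\psi_i)\Theta_i+\alpha\Theta_0+Z_i,\qquad W=(B+\eta^2I)^{-1},\qquad
S_k=\alpha\sum_{i\le k}(WY_i)_1 .
\]
The variables $\theta_i-\rho\psi_i$ are i.i.d.\ centered Gaussians independent
of $\psi$. They remain so after the relabeling and after multiplication by
$\sgn(\psi_i)$. Therefore
\begin{equation}\label{eq:drift}
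(WY_i)_1=\lambda|\psi_i|+\xi_i+\alpha(W\Theta_0)_1,\qquad
\lambda=\bigl(W(\rho,1)^\top\bigr)_1=\frac{\rho\eta^2}{(1+\eta^2)^2-\rho^2}>0,
\end{equation}
where the $\xi_i$ are i.i.d.\ centered Gaussians whose variance does not depend
on $n$. The positive drift $\lambda|\psi_i|$ is the selection bias.

Let $\mathcal E$ be the event on which
\begin{gather}
\|\Theta_0-(-\ell/2,0)^\top\|\le1,\qquad\|\Theta_{n+1}-(\ell/4,0)^\top\|\le1,\label{eq:rare}\\
\max_{1\le i\le n}\|\Theta_i\|\le\ell^{2/3},\quad\max_{t\le T}\|Z_t\|\le\ell^{2/3},\quad
\sum_{i=1}^n|\psi_i|\ge\frac n2,\quad\max_{k\le n}\Bigl|\sum_{i\le k}\xi_i\Bigr|\le n^{2/3}.\label{eq:typical}
\end{gather}
Since $(B^{-1})_{11}=25/16$, the Gaussian density shows that \eqref{eq:rare} has
probability
\[
\exp\Bigl(-\tfrac12\cdot\tfrac{25}{16}\bigl(\tfrac14+\tfrac1{16}\bigr)\ell^2+O(\ell)\Bigr)
=\delta^{125/256+o(1)}.
\]
The event \eqref{eq:typical} is independent of \eqref{eq:rare}. Its probability
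tends to $1$ by Gaussian tail bounds, the law of large numbers and Kolmogorov's
maximal inequality. Thus $\PP[\mathcal E]>\sqrt\delta$ for large $n$. On
$\mathcal E$, identity \eqref{eq:drift} and $n\alpha^2\ell=o(1)$ give
\begin{equation}\label{eq:S}
S_k\ge-2\quad(0\le k\le n),\qquad S_n\ge\tfrac12\lambda n^{1/3}-2 .
\end{equation}

\begin{lemma}\label{lem:path}
Let $n$ be large and run the index $\varphi_t^\infty$. On $\mathcal E$, the
probe $\sgn(\psi_t)e_t+\alpha e_0$ wins each round $t\le n$, and the decoy wins
each round $n<t\le T$.
\end{lemma}

\begin{proof}
Assume the claim for the rounds before $t$, and let $k=\min\{t-1,n\}$. The data
are $Y_1,\dots,Y_k$ and $j=t-1-k$ observations of the decoy. The online model
treats the queried signs as fixed, so in that model the $Y_i$ are independent
$\mathcal N(\alpha\Theta_0,W^{-1})$ vectors given $\Theta_0$. Its covariance and
mean for $\Theta_0$ are therefore
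\[
P=(B^{-1}+k\alpha^2W)^{-1}=B+o(1),\qquad
\widehat\Theta_0=\alpha PW\sum_{i\le k}Y_i=O(n^{1/3}\ell^{2/3}).
\]
In particular $\alpha\widehat\Theta_0=o(1)$. For $1\le i\le k$, its mean for
$\Theta_i$ is $\sgn(\psi_i)BW(Y_i-\alpha\widehat\Theta_0)=O(\ell^{2/3})$. For
$k<i\le n$, the vector $\Theta_i$ keeps its prior and is independent of
$\Theta_0$. We now evaluate the indices.

\emph{Probes with $i>k$.} At all of these, $(f,g)$ has the same online mean
$\alpha\widehat\Theta_0$ and covariance $B+\alpha^2P$, hence the same
$\rho_t=3/5+o(1)$. The index of $\pm e_i+\alpha e_0$ is $\pm\rho_t\psi_i$ plus a
common term, and it equals $\frac45\ell+o(\ell)$. The unique largest of these
indices is that of $\sgn(\psi_{k+1})e_{k+1}+\alpha e_0$.

\emph{Probes with $i\le k$.} With the queries treated as fixed, one of
$\pm(Y_i)_1$ predicts $f$ at such a probe with root mean square error at most
$\eta+2\alpha$. Thus $\sigma_t^{\tru}\le\eta+2\alpha$. The means and $g$ are
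$O(\ell^{2/3})$, so the index is at most $\frac1{20}\ell+o(\ell)$.

\emph{The target.} Here $\rho_t=P_{12}/P_{22}$, so $(1,-\rho_t)P=(q,0)$ with
$q=P_{11}-P_{12}^2/P_{22}=16/25+o(1)$. Hence
$(1,-\rho_t)\widehat\Theta_0=qS_k$, and the index is
\[
\tfrac12\bigl(\sqrt{\beta_tq}-\rho_t\psi_0-qS_k\bigr).
\]
By \eqref{eq:rare} and \eqref{eq:S}, this is at most $\frac25\ell+o(\ell)$, and
it is negative when $k=n$.

\emph{The decoy.} If $j=0$, its index is
$\frac12\rho\psi_{n+1}+\frac25\sqrt{\beta_t}=\frac25\ell+O(1)$. If $j\ge1$, the
online mean of $(f,g)$ is $(I-A)(\Theta_{n+1}/2+\bar Z)$. Here $\bar Z$ is the
average of $j$ noise vectors, and $A=(I+100jB)^{-1}$ has norm at most $1/41$.
This mean differs from the true value $\Theta_{n+1}/2$ by a vector $\Delta$ with
$\|\Delta\|\le\frac1{41}\cdot\frac\ell8+o(\ell)$. Dropping the exploration term,
we find that the index is at least
\[
\tfrac12\theta_{n+1}+(1,-\rho_t)\Delta\ge\tfrac\ell8\bigl(1-\tfrac{\sqrt2}{41}\bigr)-o(\ell)\ge\tfrac\ell9 .
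\]

\emph{Short vectors.} By the estimates above, $\psi$ and the online means of
$\theta$ and $\psi$ have norm $O(\sqrt n\,\ell)$. Also
$\sigma_t^{\tru}(v)\le\|v\|$. So the index is $O(\ell/\sqrt n)$, uniformly over
short vectors.

If $t\le n$, the best probe with $i>k$ wins, because $4/5$ exceeds $2/5$ and
$1/20$. If $t>n$, no such probe remains and the target has a negative index.
The decoy then wins, because $1/9>1/20$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}

\begin{proof}
It remains to prove (iii). Fix a large $n$ and the grid. Couple the runs for all
$N$ by using the same $\Theta_j$, the same $Z_t$, and one infinite noise sequence
at each grid point. For a given online history,
\[
|\varphi_t-\varphi_t^\infty|\le|\mu_t^{\MLall}-g|+\sqrt{\beta_t}\,\sigma_t^{\MLall}.
\]
As $N\to\infty$, the offline averages converge almost surely to the values of
$g$ on the grid. The grid features span $\mathbb R^{n+2}$, so the global mean of
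$\psi$ then tends to $\psi$ and its covariance tends to $0$. The right side
therefore tends to $0$, uniformly over bounded sets of feature vectors.

Lemma~\ref{lem:path} consists of finitely many strict inequalities. By induction
on $t$, almost surely on $\mathcal E$, the original algorithm makes the same $T$
queries as the limiting one for all large $N$. By Fatou's lemma and
$\PP[\mathcal E]>\sqrt\delta$, for all large $N$ the probability that
$\mathcal E$ occurs and these queries are made is at least $\sqrt\delta$.

On that event, \eqref{eq:rare} shows that $f\ge\ell/4-1/2$ at the target and
$f\le\ell/8+1/2$ at the decoy. After the halving, the regret is at least
$\frac12(T-n)(\ell/8-1)\ge T\ell/20$.
\end{proof}

\end{document}
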